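\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\bb}{\mathrm{b}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of invariance for PDMP samplers\\with boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
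\maketitle

\begin{abstract}
\noindent We give a short, complete proof of the invariance theorem of Bierkens, Grazzi, Roberts and Schauer for samplers built from piecewise deterministic Markov processes (PDMPs) with boundaries. It covers discontinuous densities, teleportation and speed-up functions, and uses no generator, no test functions and no divergence theorem. We start the process from its target and stop it at an independent exponential time. One integration along a line segment shows that its law at that time is dominated by the target. Both are probability measures, so they are equal, and stationarity follows. The same computation rules out explosion when the mean rate of events is finite and the usual speed growth condition holds.
\end{abstract}

\section{Overview}

\subsection{Introduction}

The first requirement on a Markov chain Monte Carlo method is that it preserve its target. In a PDMP sampler, such as the Zig-Zag sampler or the Bouncy Particle Sampler, a particle moves on straight lines and changes velocity at random times. \citet{BGRS}, henceforth BGRS, allow the target $\mu$ to have discontinuities and walls, the particle to be teleported between boundary points, and its speed to depend on its position. Their main result (Theorem~2.9 there) says that $\pi=\mu\otimes\rho$, with $\rho$ the velocity law, is stationary if the usual conditions hold in the interior and the boundary kernel satisfies skew detailed balance.

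BGRS verify that $\int\cL f\,\dd\pi=0$ for the generator $\cL$ and a class of smooth functions $f$, an identity which they introduce as a necessary condition for stationarity. The difficult part of this route is sufficiency, which they do not address. Without boundaries it can be obtained by showing that smooth functions form a core \citep{DGM,Holderrieth}. With boundaries, \citet{CPWF} combine Davis's description of the extended generator, a separation argument for measures, and an integration by parts formula on the whole domain of the strong generator. They work without speed-up, under additional geometric and integrability hypotheses. \citet{SHK} extend that method by means of a Gauss--Green formula along the flow.

This note avoids the generator altogether. Its contributions are:
\begin{itemize}
\item A proof of the theorem of BGRS which starts from the construction of the paths and takes about a page (Section~\ref{sec:proof}). Beyond one-variable calculus and Fubini's theorem, its only analytic tool is the area formula for an orthogonal projection. It only adds and compares non-negative measures, so no global integrability of rates, speeds or boundary terms is needed.
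\item A criterion for non-explosion which comes out of the same computation (Proposition~\ref{prop:finite}), and an example showing that the convention that a PDMP does not explode cannot simply be dropped.
\end{itemize}

Our approach belongs to a line of work which studies a PDMP through its jump chain. \citet{Costa} and \citet[Section~34]{Davis} relate the stationary laws of the two. The closest precedent we know among samplers is \citet{DBD}, who use this relation for the Bouncy Particle Sampler without boundaries and with integrable rates. The added exponential clock and the series \eqref{eq:series} are as in \citet{CD}; see \citet{GT} for a functional-analytic treatment with boundaries. The two measures in \eqref{eq:jump} describe the states before and after a jump in \citet{LP}, where stationarity is assumed. Integration along flow lines also appears in \citet{CPWF} and \citet{SHK}. Proving an inequality by induction on the number of jumps, and then comparing masses, is classical for countable Markov chains; see \citet{Kelly}. What we add is the direct verification, for the explicit measure \eqref{eq:m}, of two inequalities which handle the interior, the boundary and the speed-up at once. No result of these works is needed in the proof.

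\subsection{An illustrative example}

The idea can be seen, informally, for the Zig-Zag sampler with density $e^{-\Psi}$ on $(0,1)$ and reflecting walls. Its switching rates satisfy $\lambda(x,1)-\lambda(x,-1)=\Psi'(x)$. Feed in particles of each velocity with density $e^{-\Psi}$ and remove each particle at rate one. If the target is stationary, particles should begin a move to the right with density $(1+\lambda(x,-1))e^{-\Psi(x)}$, counting new ones and switches, and with mass $e^{-\Psi(0)}$ at the left wall. With this input, the mass $M(x)$ which passes $x$ to the right solves
\[
M'(x)=(1+\lambda(x,-1))e^{-\Psi(x)}-(1+\lambda(x,1))M(x),\qquad M(0)=e^{-\Psi(0)} .
\]
The solution is $M=e^{-\Psi}$, and the same holds for moves to the left. The switches and wall hits therefore reproduce the assumed input, and the particles are removed with density $e^{-\Psi}$. The general proof performs this computation on every line.

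\subsection{Outline}

Section~\ref{sec:main} recalls the setting and the assumptions of BGRS, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:application} and Appendix~\ref{app:explosion} concern explosion and are not used in that proof. Section~\ref{sec:discussion} comments on the scope of the argument.

\section{PDMP samplers with boundaries}\label{sec:main}

Let $\Omega=\bigsqcup_{i\in K}\Omega_i$ be a countable union of disjoint open subsets of $\RR^d$, each $\partial\Omega_i$ being contained in finitely many embedded $C^1$ hypersurfaces. Write $\sigma$ for surface measure and $n$ for a unit normal, which is determined up to sign $\sigma$-almost everywhere. Boundary points carry the label $i$ of their region, and boundary values are limits from that region.

The target is a probability measure $\mu(\dd x)=e^{-\Psi(x)}\dd x$ on $\Omega$, where $e^{-\Psi}$ is positive on $\Omega$ and differentiable on each $\overline\Omega_i$. Let $\partial\Omega_i^\dagger$ be the part of $\partial\Omega_i$ on which $e^{-\Psi}>0$. The speed-up function $s$ is positive on $\Omega$ and differentiable on each $\Omega_i\cup\partial\Omega_i^\dagger$. The velocity law $\rho$ is a symmetric probability measure on $\cV=-\cV\subset\RR^d$. Put
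\[
\pi:=\mu\otimes\rho,\qquad w:=s\,e^{-\Psi},\qquad \cS(x,v):=(x,-v).
\]
For a measure $\alpha$ and a kernel $N$ we write $\alpha N:=\int\alpha(\dd z)N(z,\cdot)$.

\subsection{Building blocks}\label{sec:blocks}

The flow $\phi(z,t)$ from $z=(x,v)$ solves $\dot x=s(x)v$, $\dot v=0$. Its exit boundary $\partial E^+$ and its entrance boundary $\partial E^-$ are
\[
\partial E^\pm:=\bigsqcup_{i\in K}\bigl\{(x,v)\in\partial\Omega_i^\dagger\times\cV\colon s(x)>0,\ x\mp tv\in\Omega_i\text{ for all small }t>0\bigr\},
\]
regarded as disjoint sets. (The flow cannot reach a zero of the differentiable function $s$ in finite time.) The state space is $E:=(\Omega\times\cV)\sqcup\partial E^-$.

Let $\lambda\colon E\to[0,\infty)$ be an event rate, that is, a Borel function which is locally integrable along the flow, and let $\cQ$ be a Markov kernel from $E\sqcup\partial E^+$ to $E$. From $z\in E$ the process $Z$ follows the flow until the \emph{event time} $\tau\in(0,\infty]$. This is the first point of a Poisson process with rate $t\mapsto\lambda(\phi(z,t))$, or the time of arrival at $\partial E^+$ if that is earlier. We call this piece of path a \emph{flight}. The process then starts afresh from a point drawn from $\cQ(\phi(z,\tau),\cdot)$. Its transition semigroup is denoted by $(P_t)$.

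We say that the process \emph{explodes}, and we kill it, if in finite time the events accumulate or a flight leaves its region other than through $\partial E^+$, for instance to infinity. A PDMP in the sense of \citet[(24.8)]{Davis}, whose framework BGRS follow, does not explode. We need this only for the initial law $\pi$, and for that law it is clearly necessary for $\pi P_t=\pi$.

\subsection{Conditions on the interior}

On $\Omega\times\cV$ the events are refreshments or reflections: $\lambda=\lambda_\rr+\lambda_\bb$ and $\lambda\cQ=\lambda_\rr\cQ_\rr+\lambda_\bb\cQ_\bb$, where the Markov kernels $\cQ_\rr$ and $\cQ_\bb$ change only the velocity.

\begin{assumption}[Refreshments]\label{ass:r}
For every $x\in\Omega$, the rate $\lambda_\rr(x,v)$ does not depend on $v$, and $\int_{v\in\cV}\rho(\dd v)\cQ_\rr((x,v),\dd v')=\rho(\dd v')$.
\end{assumption}

\begin{assumption}[Reflections]\label{ass:b}
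For every $x\in\Omega$,
\begin{gather*}
\lambda_\bb(x,v)-\lambda_\bb(x,-v)=\langle v,s(x)\nabla\Psi(x)-\nabla s(x)\rangle,\qquad v\in\cV,\\
\int_{v\in\cV}\rho(\dd v)\lambda_\bb(x,v)\cQ_\bb((x,v),\dd v')=\lambda_\bb(x,-v')\rho(\dd v').
\end{gather*}
\end{assumption}

Write $\check\lambda(x,v):=\lambda(x,-v)$. The two conditions on the kernels add up to $(\lambda\pi)\cQ=\check\lambda\pi$, and the conditions on the rates give
\begin{equation}\label{eq:rate}
\langle v,\nabla w\rangle=(\check\lambda-\lambda)\,e^{-\Psi}.
\end{equation}

\subsection{Conditions at the boundary}

Define the flux measures
\[
\nu^\pm(\dd x,\dd v):=|\langle n(x),v\rangle|\,w(x)\,\sigma(\dd x)\rho(\dd v)\quad\text{on }\partial E^\pm .
\]

\begin{assumption}[Skew detailed balance]\label{ass:sdb}
For $z\in\partial E^+$ the law $\cQ(z,\cdot)$ is concentrated on $\partial E^-$, and the measure $\nu^+(\dd z)\cQ(z,\dd z')$ is invariant under $(z,z')\mapsto(\cS z',\cS z)$.
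\end{assumption}

The second marginal $\nu^+\cQ$ of this measure is then the image under $\cS$ of its first marginal $\nu^+$, and that image is $\nu^-$. Adding the identity for the interior, we get
\begin{equation}\label{eq:jump}
(\lambda\pi+\nu^+)\,\cQ=\check\lambda\pi+\nu^- .
\end{equation}
The assumptions will be used only through \eqref{eq:rate} and \eqref{eq:jump}.

\begin{remark}[Relation to the statement in BGRS]
These are Assumptions~2.4, 2.5 and~2.8 of BGRS, without their positivity requirements on the refreshments. Their signed measure $\nu$ is $\nu^+-\nu^-$, and the symmetry of $\rho$ is implicit in their statement that $\cS$ reverses the sign of $\nu$. We have corrected two misprints in accordance with their own computation. Their equation (2.10) has $\lambda$ in place of the $\lambda_\bb$ used in their Appendix~A.2. Their Assumption~2.8 omits from $\nu$ the factor $e^{-\Psi}$, which is present in their (2.11) and (2.15); without it a sampler could ignore the jumps of $\Psi$.
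\end{remark}

\subsection{The invariant measure}\label{sec:proof}

Let $\zeta$ be an exponential time with mean one, independent of the process, which we call the \emph{clock}. Two kernels record where a flight is stopped, by the clock and by an event respectively:
\[
G(z,B):=\PP_z(\zeta<\tau,\ Z_\zeta\in B),\qquad H(z,B):=\PP_z(\tau<\zeta,\ \phi(z,\tau)\in B).
\]
We start flights from the possibly infinite measure
\begin{equation}\label{eq:m}
m:=\pi+\check\lambda\pi+\nu^- .
\end{equation}

\begin{proposition}[One flight]\label{prop:flight}
If \eqref{eq:rate} holds, then $mG\le\pi$ and $mH\le\lambda\pi+\nu^+$.
\end{proposition}

\begin{proof}
On $\{v=0\}$ nothing moves, $m=(1+\lambda)\pi$, and the clock rings first with probability $1/(1+\lambda)$, so both relations are equalities there.

\emph{Reduction to a segment.} For $v\ne0$, $i\in K$ and Borel $g\ge0$,
\begin{align*}
\int_{\Omega_i}g\,\dd x&=|v|\int_{v^\perp}\int_{\{r\colon y+rv\in\Omega_i\}}g(y+rv)\,\dd r\,\dd y,\\
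\int_{\partial\Omega_i}g\,|\langle n,v\rangle|\,\dd\sigma&=|v|\int_{v^\perp}\ \sum_{r\colon y+rv\in\partial\Omega_i}g(y+rv)\,\dd y.
\end{align*}
The first identity is Fubini's theorem. The second is the area formula \citep[3.2.20]{Federer} for the orthogonal projection of $\partial\Omega_i$ to $v^\perp$, whose Jacobian is $|\langle n,v\rangle|/|v|$. (For $d=1$, $\sigma$ and $\dd y$ are counting measures.)

Call a component $(a,b)$ of $\{r\colon y+rv\in\Omega_i\}$ a \emph{chord}, and identify $r$ with the state $(y+rv,v)$. Put $w_a:=w(a)$ if the left end of the chord is in $\partial E^-$, and $w_a:=0$ otherwise. Define $w_b$ in the same way from the right end and $\partial E^+$. Each point of $\partial E^-$ is the left end of exactly one chord, and each point of $\partial E^+$ is the right end of exactly one. Hence, on $\{v\neq0\}$, the measures $\pi$, $\nu^-$ and $\nu^+$ arise from
\[
e^{-\Psi(r)}\dd r\ \text{ on }(a,b),\qquad w_a\delta_a,\qquad w_b\delta_b
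\]
by one and the same operation: sum over $i$ and the chords, and integrate against $|v|\,\dd y\,\rho(\dd v)$. A flight stays on its chord, so it is enough to prove the proposition for these three measures on a single chord.

\emph{Computation on the segment.} Since $\dot r=s$, a flight is stopped by the clock at rate $1/s$ and by a random event at rate $\lambda/s$, per unit of $r$. It therefore gets from $r$ to $u>r$ with probability
\[
p(r,u):=\exp\Bigl(-\int_r^u\frac{1+\lambda}{s}\Bigr).
\]
Fix $u\in(a,b)$, or $u=b$ if $w_b>0$. By \eqref{eq:rate} and $w/s=e^{-\Psi}$, for almost every $r\in(a,u)$,
\[
\frac{\partial}{\partial r}\bigl[w(r)p(r,u)\bigr]=(1+\check\lambda(r))\,e^{-\Psi(r)}\,p(r,u).
\]
Integrating,\footnote{Continuity of $w'$ is not needed. It is locally integrable by \eqref{eq:rate}, and an everywhere differentiable function with locally integrable derivative is locally absolutely continuous \citep[Theorem~7.21]{Rudin}. If $w_b>0$, the non-negative function $\lambda/s=\check\lambda/s-(\log w)'$ is integrable up to $b$, because $\check\lambda$ is the rate of the flight which starts at $b$ with velocity $-v$.} we find that the mass of the flights started from $m$ which reach $u$ is
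\begin{equation}\label{eq:M}
\begin{split}
M(u)&:=w_a\,p(a,u)+\int_a^u(1+\check\lambda(r))\,e^{-\Psi(r)}\,p(r,u)\,\dd r\\
&\phantom{:}=w_a\,p(a,u)+w(u)-\lim_{r\downarrow a}w(r)p(r,u)\ \le\ w(u).
\end{split}
\end{equation}
Indeed, the limit cancels the first term if $w_a>0$, and is non-negative in any case. Consequently
\[
mG=\frac{M}{s}\,\dd u\le e^{-\Psi}\dd u,\qquad
mH=\frac{\lambda M}{s}\,\dd u+M(b)\delta_b\le\lambda e^{-\Psi}\dd u+w_b\delta_b,
\]
where the atom is present only if $w_b>0$.
\end{proof}

\begin{theorem}[Theorem~2.9 of BGRS]\label{thm:main}
Let Assumptions~\ref{ass:r}, \ref{ass:b} and~\ref{ass:sdb} hold for a PDMP sampler, or more generally for a process as in Section~\ref{sec:blocks} which almost surely does not explode when started from $\pi=\mu\otimes\rho$. Then $\pi P_t=\pi$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Let $R:=\int_0^\infty e^{-t}P_t\,\dd t$, so that $R(z,\cdot)$ is the law of $Z_\zeta$. Splitting according to the number of events before $\zeta$, and using that the clock has no memory, we have
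\begin{equation}\label{eq:series}
R=\sum_{k\ge0}(H\cQ)^kG .
\end{equation}
By Proposition~\ref{prop:flight} and \eqref{eq:jump},
\[
\pi+mH\cQ\le\pi+(\lambda\pi+\nu^+)\cQ=m .
\]
By induction, $\sum_{k\le N}\pi(H\cQ)^k\le m$ for every $N$. Hence
\[
\pi R\le mG\le\pi .
\]
Both $\pi R$ and $\pi$ are probability measures, so $\pi R=\pi$.

Now fix a Borel set $B$ and let $g(t):=\pi P_t(B)$. By the semigroup property,
\[
g(t)=\pi RP_t(B)=e^t\int_t^\infty e^{-u}g(u)\,\dd u .
\]
Thus $g$ is continuous, hence differentiable, and $g'=g-g=0$. Therefore $\pi P_t(B)=g(0)=\pi(B)$.
\end{proof}

\section{Application to non-explosion}\label{sec:application}

Theorem~\ref{thm:main} did not use the speed growth condition of BGRS (their Assumption~2.1; see also \citealp{VR}), which reads
\begin{equation}\label{eq:growth}
w(x)\to0\quad\text{as }|x|\to\infty\text{ and as }x\in\Omega_i\text{ tends to a point of }\partial\Omega_i\setminus\partial\Omega_i^\dagger .
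\end{equation}
With this condition, non-explosion can often be deduced instead of assumed.

\begin{proposition}[Finite mean event rate]\label{prop:finite}
Let a process as in Section~\ref{sec:blocks} satisfy Assumptions~\ref{ass:r}, \ref{ass:b}, \ref{ass:sdb} and \eqref{eq:growth}. If $\int\lambda\,\dd\pi+\nu^+(\partial E^+)<\infty$, then the process started from $\pi$ almost surely does not explode, and $\pi$ is stationary.
\end{proposition}

\begin{proof}
By \eqref{eq:growth}, $w(r)\to0$ as $r\downarrow a$ on every chord with $w_a=0$. So equality holds in \eqref{eq:M} and in Proposition~\ref{prop:flight}, and $m=\pi+mH\cQ$. By \eqref{eq:jump}, $m$ is finite. The remainders
\[
m(H\cQ)^N=m-\sum_{k<N}\pi(H\cQ)^k
\]
therefore decrease to a finite measure $m_\infty$ with $m_\infty H\cQ=m_\infty$. Since $H\cQ(z,E)=\EE_z e^{-\tau}<1$ for every $z\in E$, comparing masses gives $m_\infty=0$. The series \eqref{eq:series} is also valid for the killed process, so $\pi R=mG=\pi$. Thus the process is almost surely alive at the independent time $\zeta$, which excludes explosion, and Theorem~\ref{thm:main} applies.
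\end{proof}

\begin{example}[Hard spheres]
In the hard-sphere experiment of BGRS (their Section~3.2), $s=1$, the law $\rho$ is Gaussian, and $\mu$ is a Gaussian measure conditioned on the spheres not overlapping. The rate $\lambda$ is at most a multiple of $1+|x||v|$. The boundary lies in finitely many cylinders $\{|x^{(i)}-x^{(j)}|=r_i+r_j\}$, over each of which a Gaussian density is integrable. Proposition~\ref{prop:finite} therefore applies to every boundary kernel satisfying Assumption~\ref{ass:sdb}, with or without teleportation. In particular, from almost every initial state, collisions almost surely do not accumulate.
\end{example}

\section{Discussion}\label{sec:discussion}

We close with three comments on the scope of the proof.

Firstly, skew detailed balance entered only through the identity $\nu^+\cQ=\nu^-$, so this weaker condition suffices. Corners, tangential hits and lines which meet the boundary infinitely often needed no separate treatment, since the area formula applies regardless of them.

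Secondly, under Assumptions~\ref{ass:r}--\ref{ass:sdb} the measure $\pi$ is stationary if and only if the process started from $\pi$ does not explode. Non-explosion has to be understood as part of the term ``PDMP sampler'' in the theorem of BGRS. Appendix~\ref{app:explosion} shows that it does not follow from their numbered assumptions, even when their conditions on speed growth and on the accumulation of boundary hits are included.

Finally, Theorem~2.9 of BGRS concerns targets with a Lebesgue density. Their sticky extension and their ergodic theorem are separate statements, which we have not treated.

\appendix

\section{An explosive example}\label{app:explosion}

Let $\Omega=\RR^4$, let $\rho$ be uniform on the unit sphere, and set
\[
e^{-\Psi}\propto(1+|x|^2)^{-3},\qquad s=(1+|x|^2)^{3-1/20},\qquad
\beta(x,v):=\frac{\max(\langle v,x\rangle,0)}{10(1+|x|^2)} .
\]
Refresh the velocity from $\rho$ at rate $\lambda_\rr=s$ and reverse it at rate $\lambda_\bb=s\beta$. Here $w\propto(1+|x|^2)^{-1/20}$ and $\beta=\max(-\langle v,\nabla\log w\rangle,0)$, so Assumptions~\ref{ass:r} and~\ref{ass:b} and condition \eqref{eq:growth} hold. All conditions on the boundary are vacuous.

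Dividing the speed and the rates by $s$ gives a process $(X'_t,V'_t)$ with unit speed, bounded rates and generator
\[
\cL f=\partial_vf+\int f(x,v')\,\rho(\dd v')-f+\beta\,(f\circ\cS-f),\qquad\partial_v:=\langle v,\nabla_x\rangle .
\]
The original process is a time change of this one, with lifetime $\int_0^\infty s(X'_t)^{-1}\dd t$.

Take $g(x):=|x|^{-1}$ and $f:=g+\partial_vg+\partial_v^2g$. Since $\Delta g=-|x|^{-3}$, $|\partial_vg|\le|x|^{-2}$ and $\beta\le1/(10|x|)$,
\[
\cL f=\tfrac14\Delta g+\partial_v^3g-2\beta\,\partial_vg\le\bigl(-\tfrac14+\tfrac15\bigr)|x|^{-3}+O(|x|^{-4}).
\]
Choose $k$ so large that $\cL f\le-|x|^{-3}/40$ and $1/(2|x|)\le f\le2/|x|$ for $|x|\ge k$, and let $\theta$ be the first time at which $|X'_t|=k$. If $|X'_0|\ge8k$, Dynkin's formula at time $t\wedge\theta$ gives, as $t\to\infty$,
\[
\frac{\PP(\theta<\infty)}{2k}+\frac1{40}\,\EE\int_0^\theta|X'_t|^{-3}\,\dd t\le\frac1{4k}.
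\]
So with probability at least $1/2$ we have $\theta=\infty$ and $\int_0^\infty|X'_t|^{-3}\dd t<\infty$. As $s(x)\ge|x|^3$, the lifetime is then finite. The set $\{|x|\ge8k\}$ has positive $\pi$-measure, and therefore $\pi P_t(E)<1$ for large $t$.

\end{document}
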